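# Sharp Convergence Rates for Bayesian Domain Reweighting via Multilevel Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian domain reweighting learns a distribution over data mixtures by maximizing an evidence lower bound (ELBO), which scores each mixture by the model trained on it. Yuan et al. (2026) bound the squared meta-gradient by $O(T^{-1/2})+O(\epsilon^4)$, where $\epsilon$ is a finite-difference step. Their analysis replaces training by a single gradient step. We determine the optimal rate for the exact ELBO, in which the model is trained to convergence. With $T$ stochastic first-order calls, a fixed number $K$ of domains, and smooth Polyak–Łojasiewicz losses, the rate is $\Theta(\log^2T/T)$. Both logarithms are necessary, even for strongly convex losses in two dimensions. For strongly convex losses with Hölder Hessians, the rate is $\Theta(1/T)$. We also give a bound polynomial in $K$, and improve the rate for the original one-step criterion to $O(1/T)$ with no finite-difference term.

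## 1. Introduction

The proportions in which training domains are mixed strongly affect a language model. These proportions can be fitted by regression on small runs (Liu et al., 2024) or optimized during training (Xie et al., 2023). ByDoRe, due to Yuan et al. (2026), takes the second route with random weights. A network outputs the parameters of a Gamma–Dirichlet distribution over mixtures, and is trained to maximize an ELBO.

The main theorem of that work bounds the smallest expected squared ELBO gradient over $T$ iterations by $O(T^{-1/2})+O(\epsilon^4)$. Its proof concerns a surrogate, in which the mixture is replaced by its mean and training by one step of size $O(T^{-1/2})$. Validation data then contribute only $O(T^{-1/2})$ to the gradient. As Theorem 2.4 shows, an algorithm that ignores these data also meets the bound.

We therefore study the ELBO itself. General bilevel methods handle exact inner solutions, but their rates are slower than ours and require Lipschitz Hessians (Table 1). The ELBO has more structure than a general bilevel objective. The network changes the probability of each mixture and leaves the outcome of training on that mixture unchanged. One collection of training runs can thus evaluate every network at once.

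**Table 1.** Expected squared gradient after $T$ calls. Our $\Theta$ rates are for fixed $K$.

| Result | Objective | Conditions on the losses | Rate |
|---|---|---|---|
| Yuan et al. (2026) | One-step surrogate | Smooth, bounded | $O(T^{-1/2}+\epsilon^4)$ |
| Hu et al. (2023) | Contextual bilevel | Strongly convex, Hessian oracle | $\tilde O(T^{-1/2})$ |
| Yang et al. (2023) | General bilevel | Strongly convex, smooth reusable samples | $\tilde O(T^{-2/3})$ |
| Pan & Yang (2026) | General bilevel | Strongly convex, order-$p$ smooth | $\Theta(T^{-p/(2p+1)})$ |
| **Theorems 2.1–2.2** | **Exact ELBO** | **Smooth, Polyak–Łojasiewicz** | $\Theta(\log^2T/T)$ |
| **Theorems 2.1–2.2** | **Exact ELBO** | **Strongly convex, Hölder Hessian** | $\Theta(1/T)$ |
| Theorem 2.3 | Exact ELBO | Smooth, Polyak–Łojasiewicz | $O((K\log^2T/T)^{2/3})$ |
| Theorem 2.4 | One-step surrogate | As in Yuan et al. | $O(1/T)$ |

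This paper makes three contributions.

(1) We give an algorithm with rate $O(\log^2T/T)$ for the exact ELBO. The losses may be nonconvex and have many minimizers.

(2) We prove a matching lower bound against all adaptive randomized algorithms. This is the main new argument.

(3) We identify the role of the assumptions. Strong convexity with a Hölder Hessian removes the logarithms. Under only the loss assumptions of Yuan et al., no algorithm has a vanishing worst-case rate for the exact ELBO.

## 2. Methods

### 2.1 Preliminaries

**Problem Setup.** Let $\ell_1,\dots,\ell_K:\mathbb R^d\to\mathbb R$ be the domain losses, with $K\ge2$. Let $V$ be the validation negative log-likelihood. For $w$ in the simplex, put $\mathcal L_{\rm tr}(\theta,w)=\sum_kw_k\ell_k(\theta)$. Write $\hat\theta(w)$ for the trained model and $F(w)=\mathbb E\,V(\hat\theta(w))$.

For $\psi=(a,b)$, let $\pi_\psi$ be the joint density of independent $\beta_k\sim{\rm Gamma}(a_k,b_k)$, with rates $b_k$. The symbol $\mathbb E_\psi$ denotes expectation under $\beta\sim\pi_\psi$ and $w\sim{\rm Dir}(\beta)$. A network with parameters $\Phi\in\mathbb R^m$ outputs $\psi(\Phi)$, and $q_\Phi$ is the resulting law of $w$. As in the analysis of Yuan et al., the output depends on $\Phi$ alone. The negative ELBO is

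$$M(\Phi)=f(\psi(\Phi))+\lambda R(\Phi),\qquad f(\psi)=\mathbb E_\psi F(w),\qquad R(\Phi)={\rm KL}(q_\Phi\,\|\,{\rm Unif}),$$

where $\lambda\ge0$.

**ByDoRe.** With $\bar w(\Phi)$ the mean mixture, Yuan et al. analyze

$$M_t(\Phi)=V\big(\theta_t-\eta\nabla_\theta\mathcal L_{\rm tr}(\theta_t,\bar w(\Phi))\big)+\lambda R(\Phi).$$

Their update is $\Phi_{t+1}=\Phi_t-\gamma(\lambda\nabla R(\Phi_t)+\eta e_t)$, where

$$e_t=D\bar w(\Phi_t)^\top\Big(\frac{\ell_k(\theta_t+\epsilon v_t)-\ell_k(\theta_t-\epsilon v_t)}{2\epsilon}\Big)_{k\le K}\tag{1}$$

and $v_t$ is a validation gradient.

**Assumptions.**

1. *Network.* Its outputs lie in $\Psi=[a_-,a_+]^K\times[b_-,b_+]^K$, where $1<a_-<a_+$ and $0<b_-<b_+$. The Jacobian $D\psi$ has norm at most $\delta$ and is $B$-Lipschitz.
2. *Oracle.* A call returns an unbiased estimate of the value and gradient of either $\mathcal L_{\rm tr}(\cdot,w)$ or $V$, at chosen $w$ and $\theta$. It uses fresh randomness and has variance at most $\sigma^2$.
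3. *Smoothness.* Each $\ell_k$ and $V$ have $L$-Lipschitz gradients, and $V$ is $\rho$-Lipschitz.
4. *Polyak–Łojasiewicz (PL) condition.* For every $w$, the gap $E_w=\mathcal L_{\rm tr}(\cdot,w)-\inf\mathcal L_{\rm tr}(\cdot,w)$ satisfies $\|\nabla E_w\|^2\ge2\mu E_w$ and $E_w(\theta_0)\le G$, where $0<\mu\le L$.

Some statements also use the following condition.

5. *Hölder Hessian.* Each $\ell_k$ is $\mu$-strongly convex and has an $\alpha$-Hölder Hessian, for a fixed $\alpha\in(0,1]$ and a fixed Hölder constant.

By Lemma A.3, $\nabla R$ is Lipschitz; call its constant $L_R$. The function $R$ is known, so evaluating it or its gradient uses no calls.

### 2.2 Multilevel Reweighting Framework

Let $\theta_n(w)$ be the $n$-th iterate of SGD on $\mathcal L_{\rm tr}(\cdot,w)$, started at $\theta_0$. The step sizes are $\eta_t=2/(\mu(t+t_0))$, with $t_0=2L/\mu$. Lemma A.1 gives a constant $D=D(L,\mu,G,\sigma)$ such that

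$$\mathbb E\|\theta_{n'}(w)-\theta_n(w)\|^2\le D^2/(n+1)\qquad(n\le n'\le\infty).\tag{2}$$

The limit $\theta_\infty(w)$ is a global minimizer, and we take it as $\hat\theta(w)$. When the minimizer is unique, this is exactly the plug-in estimator in the ELBO of Yuan et al.

**Level differences.** Set $n_{-1}=0$ and $n_j=2^j$. To sample $Y_j(w)$, run SGD for $n_j$ steps and estimate $V(\theta_{n_j})-V(\theta_{n_{j-1}})$, averaging $2^j$ validation calls at each of the two points. This costs $3\cdot2^j$ calls.

**Reweighting.** Let $\pi_-$ be $\pi_\psi$ with all shapes $a_-$ and all rates $b_-$. Define $\phi_\beta(\psi)=\pi_\psi(\beta)/\pi_-(\beta)$. Multiplying by this ratio turns a run sampled under $\pi_-$ into an estimate for every $\psi$.

### 2.3 Learning Algorithm

**Algorithm 1** (budget $T\ge3$).

1. Let $J$ be the largest integer with $3(J+1)2^J\le T$. Put $N_j=\lfloor T/(3(J+1)2^j)\rfloor$.
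2. For $0\le j\le J$ and $i\le N_j$, independently draw $\beta_{ji}\sim\pi_-$, then $w_{ji}\sim{\rm Dir}(\beta_{ji})$, then $Y_j(w_{ji})$.
3. Form $\hat f=\sum_jN_j^{-1}\sum_iY_j(w_{ji})\,\phi_{\beta_{ji}}$ and $\hat M=\hat f\circ\psi+\lambda R$.
4. Run gradient descent with backtracking on $\hat M$ from $\Phi_0$. Return the first $\hat\Phi$ with $\|\nabla\hat M(\hat\Phi)\|^2\le1/T$.

Step 2 uses at most $T$ calls. Step 4 uses neither the model nor the data. It takes $O(T)$ iterations in expectation, each summing over the stored runs.

### 2.4 Theoretical Guarantees

**Theorem 2.1 (Meta-Objective Convergence).** *Let Assumptions 1–4 hold.*

*(a) Algorithm 1 satisfies*

$$\mathbb E\|\nabla M(\hat\Phi)\|^2\le\frac2T+C^K\delta^2(\rho^2D^2+\sigma^2)\frac{\log^2T}{T},$$

*where $C$ depends only on $a_\pm,b_\pm$. If Step 4 instead minimizes $\hat M$ globally to accuracy $T^{-1/2}$, then $\mathbb EM(\hat\Phi)-\inf M=O(\log T/\sqrt T)$.*

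*(b) If Assumption 5 also holds, a different choice of levels gives $\mathbb E\|\nabla M(\hat\Phi)\|^2=O(1/T)$ with $T$ calls, for fixed $K$.*

A point with $D\psi=0$ is stationary for all losses, so a lower bound must exclude such networks. Put $m_i(\psi)=\mathbb E_\psi[w_1^i]$ for $i=1,2$. Call a network *responsive* if

$$c_0:=\inf_\Phi\max_{i=1,2}\|\nabla_\Phi\, m_i(\psi(\Phi))\|>0.$$

Lemma B.1 shows that responsive networks exist for every $K$ and $\Psi$.

**Theorem 2.2 (Matching Lower Bounds).** *Fix $K\ge2$, $\lambda\ge0$, $\sigma>0$, and a responsive network satisfying Assumption 1. There is $c>0$ such that, for all large $T$, the output of any adaptive randomized algorithm with $T$ calls satisfies each of the following.*

*(a) $\mathbb E\|\nabla M(\hat\Phi)\|^2\ge c\log^2T/T$ on some instance of Assumptions 2–4. The instance has strongly convex losses, $d=2$, and $(L,\mu,\rho,G)=(2,\frac12,1,1)$.*

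*(b) $\mathbb E\|\nabla M(\hat\Phi)\|^2\ge c/T$ on some instance with these constants and quadratic training losses.*

*(c) $\mathbb E\|\nabla M(\hat\Phi)\|^2\ge c$ on some instance of Assumptions 2–3 with unique minimizers $\hat\theta(w)$. Its losses are nonnegative, and they and their first three derivatives are bounded by absolute constants.*

The factor $C^K$ can be avoided at a slower rate.

**Theorem 2.3 (Many Domains).** *Let Assumptions 1–4 hold and $T\ge\max\{100,K\log^2T\}$. An algorithm with at most $T$ calls in expectation achieves*

$$\mathbb E\|\nabla M(\hat\Phi)\|^2=O\big((K\log^2T/T)^{2/3}\big).$$

*The hidden constant depends only on $a_\pm,b_\pm,\delta,B,\rho,D,\sigma,\lambda L_R$ and $\lambda R(\Phi_0)$.*

The last result returns to the nonconvex setting of Yuan et al.

**Theorem 2.4 (Finite Training Horizons).** *Suppose $V$ and all $\ell_k$ are differentiable and $\rho$-Lipschitz. No PL condition is imposed.*

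*(a) If $\|D\bar w\|\le\delta$, $\nabla R$ is $L_R$-Lipschitz, and $\gamma\lambda L_R\le1$, then for every $\epsilon>0$ the ByDoRe update satisfies*

$$\frac1T\sum_{t<T}\|\nabla M_t(\Phi_t)\|^2\le\frac{4\lambda R(\Phi_0)}{\gamma T}+4K\delta^2\rho^4\eta^2.$$

*This is $O(1/T)$ for constant $\gamma$ and $\eta=O(T^{-1/2})$. The same bound holds if $e_t$ is replaced by zero.*

*(b) Let Assumptions 1–2 hold, and define $M$ by taking $\hat\theta(w)$ to be the result of $n\le T/3$ SGD steps of size $\eta$. For fixed $K$, $T$ calls suffice for $\mathbb E\|\nabla M(\hat\Phi)\|^2=O((1+\eta^2n^3)/T)$.*

The training objective also converges with no finite-difference term. By Lemma A.1, under Assumptions 2–4, $T$ further SGD steps on the learned mean mixture give $\mathbb E\|\nabla_\theta\mathcal L_{\rm tr}\|^2=O(1/T)$.

## 3. Related Work

One-step reweighting goes back to Ren et al. (2018) and Shu et al. (2019). Das et al. (2026) show that it can select the wrong mixture, and analyze longer horizons for deterministic weights. For general first-order bilevel problems, Chen et al. (2025) use higher-order finite differences. Gu et al. (2026) and Pan & Yang (2026) prove lower bounds for that general class. These bounds allow the upper dimension to grow, and do not apply to the ELBO. Zhou et al. (2022) avoid hypergradients by randomizing the data selection. Jiang et al. (2025) smooth an objective defined by the output of an inner algorithm.

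Our upper bounds combine known tools. Multilevel estimation is due to Heinrich (2001) and Giles (2008). The closest work is Asi et al. (2021), who apply it to SGD to estimate a strongly convex minimizer, with a squared-logarithmic overhead. Optimizing an importance-weighted sample average goes back at least to Geyer & Thompson (1992). Theorem 2.3 uses the Hessian-aided score estimator of Shen et al. (2019) with the momentum of Cutkosky & Orabona (2019).

Our lower bound uses an oracle that rarely reveals information, as in Arjevani et al. (2023), and nested intervals in the style of Nemirovski & Yudin (1983). The new step is to hide a bias at each of about $\log T$ scales, so that the biases add up while the information per call does not. We know of no earlier proof that the squared-logarithmic overhead is necessary with a stochastic gradient oracle.

## 4. Conclusion

For a fixed number of domains, the optimal stationarity rate for the exact ELBO is $\Theta(\log^2T/T)$ under the PL condition, and $\Theta(1/T)$ under Assumption 5. These rates count oracle calls, use bounded Gamma parameters, and are attained by a different algorithm from ByDoRe. By Theorem 2.2(c), some condition beyond smoothness and boundedness is unavoidable. Whether a rate near $1/T$ is possible with polynomial dependence on $K$ remains open. We have not tested the method empirically.

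## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Asi, Carmon, Jambulapati, Jin, Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
- Chen, Li, Chayti, Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.
- Cutkosky, Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Das, Patel, Razaviyayn, Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
- Geyer, Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *JRSS B*, 1992.
- Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Gu, Wu, Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
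- Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- Hu, Wang, Xie, Krause, Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.
- Jiang, Li, Bi, Hong, Zhang. A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. arXiv:2509.01148, 2025.
- Karimi, Nutini, Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Liu et al. RegMix: Data mixture as regression for language model pre-training. Preprint, 2024.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Pan, Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Ren, Zeng, Yang, Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.
- Shen, Ribeiro, Hassani, Qian, Mi. Hessian aided policy gradient. *ICML*, 2019.
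- Shu et al. Meta-Weight-Net: Learning an explicit mapping for sample weighting. *NeurIPS*, 2019.
- Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*, 2023.
- Yang, Xiao, Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. *NeurIPS*, 2023.
- Yuan, Lei, Jin, Shu, Meng, Xu. Harnessing the potential of optimizing data mixtures via Bayesian domain reweighting. arXiv:2607.27928, 2026.
- Zhou et al. Probabilistic bilevel coreset selection. *ICML*, 2022.

## Overview of Appendices

- **Appendix A** proves the upper bounds, Theorems 2.1, 2.3 and 2.4.
- **Appendix B** proves the lower bounds, Theorem 2.2.

## A. Detailed Proofs of the Upper Bounds

Our algorithms use only differences of validation values, so in this appendix we may assume $V(\theta_0)=0$. Then (2) gives $|F|\le\rho D$. Constants $c,C$ may change from line to line.

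### A.1 Preliminary Lemmas

**Lemma A.1 (Convergence of training).** *Let Assumptions 2–4 hold, and put $A_0=\max\{t_0G,2L\sigma^2/\mu^2\}$. Then*

$$\mathbb EE_w(\theta_t)\le\frac{A_0}{t+t_0},\qquad\mathbb E\|\nabla E_w(\theta_t)\|^2\le\frac{2LA_0}{t+t_0}.$$

*The iterates converge in mean square to a global minimizer, and (2) holds with $D=(4\sqrt{2LA_0}+2\sigma)/\mu$.*

*Proof.* The first bound follows the argument of Karimi et al. (2016). Write $s=t+t_0\ge2$. Since $\eta_t\le1/L$, smoothness and the PL condition give

$$\mathbb EE_w(\theta_{t+1})\le(1-2/s)\,\mathbb EE_w(\theta_t)+A_0/s^2.$$

Induction applies because $(s-1)/s^2\le1/(s+1)$. The second bound follows from $\|\nabla E_w\|^2\le2LE_w$.

Split $\theta_{n'}-\theta_n$ into gradient terms and martingale noise. Its $L^2$ norm is at most

$$\frac{2\sqrt{2LA_0}}{\mu}\sum_{t\ge n}(t+t_0)^{-3/2}+\frac{2\sigma}\mu\Big(\sum_{t\ge n}(t+t_0)^{-2}\Big)^{1/2}\le\frac D{\sqrt{n+1}}.$$

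Hence the limit exists. Fatou's lemma along an almost surely convergent subsequence gives $E_w(\theta_\infty)=0$. ∎

Let $\mathcal H$ be the Hilbert space of functions on $\Psi$ with norm

$$\|u\|_{\mathcal H}^2=\sum_{\iota\in\{0,1,2,3\}^{2K}}\int_\Psi|\partial^\iota u|^2.$$

**Lemma A.2 (Uniform control).** *For some $C$ depending only on $a_\pm,b_\pm$,*

$$\sup_\Psi\big(|u|+\|\nabla u\|+\|\nabla^2u\|\big)\le C^K\|u\|_{\mathcal H},\qquad Z^2:=\mathbb E_{\beta\sim\pi_-}\|\phi_\beta\|_{\mathcal H}^2\le C^K.$$

*Proof.* On an interval, $\sup v^2\le C\int(v^2+v'^2)$. Apply this in each coordinate to $u$ and to its partial derivatives of order at most two.

For the second claim, $\phi_\beta$ is a product over $k$, so its norm factorizes. The $k$-th factor is a smooth function of $(a_k,b_k)$ times $\beta_k^{a_k-a_-}e^{-(b_k-b_-)\beta_k}$. The derivatives that appear in the norm are bounded by

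$$C(1+\beta_k+|\log\beta_k|)^6(1+\beta_k^{a_+-a_-}),$$

which is square integrable under ${\rm Gamma}(a_-,b_-)$. ∎

**Lemma A.3 (Smoothness of the KL term).** *Under Assumption 1, $\nabla R$ is Lipschitz.*

*Proof.* Put $\Sigma=\sum_k\beta_k$ and $q_\psi(w)=\int{\rm Dir}(w|\beta)\pi_\psi(\beta)\,d\beta$. Stirling's bounds and $\prod w_k^{\beta_k}\le\prod(\beta_k/\Sigma)^{\beta_k}$ give ${\rm Dir}(w|\beta)\le C(1+\Sigma)^K/\prod w_k$. Restricting the integral to $[1,2]^K$ gives $q_\psi\ge c\prod w_k$. Thus $|\log q_\psi|\le C+\sum_k\log(1/w_k)$, uniformly on $\Psi$. The digamma formula also gives $\mathbb E[\log(1/w_k)\mid\beta]\le C(1+\Sigma+1/\beta_k)$.

The $\psi$-Hessian of $q\log q$ is $(1+\log q)\nabla^2q+\nabla q\nabla q^\top/q$. By Cauchy–Schwarz,

$$\|\nabla q\|^2/q\le\int{\rm Dir}(w|\beta)\,\|\nabla\pi_\psi\|^2/\pi_\psi\,d\beta.$$

Both $\|\nabla^2\pi_\psi\|$ and $\|\nabla\pi_\psi\|^2/\pi_\psi$ are at most $\pi_-$ times a fixed polynomial in the $\beta_k$ and $|\log\beta_k|$. Since $a_->1$, this envelope stays integrable after multiplication by $1+\Sigma+1/\beta_k$. The lower derivatives are dominated in the same way. So the KL divergence is $C^2$ on the compact set $\Psi$, and the chain rule finishes the proof. ∎

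### A.2 Convergence Analysis of the Meta-Objective

*Proof of Theorem 2.1(a).* Put $A^2=2\rho^2D^2+2\sigma^2$ and $F_J(w)=\mathbb EV(\theta_{2^J}(w))$. By (2),

$$\mathbb E[Y_j^2\mid w]\le A^22^{-j},\qquad\sum_{j=0}^J\mathbb E[Y_j\mid w]=F_J(w),\qquad|F_J-F|\le\rho D2^{-J/2}.\tag{3}$$

Therefore $\mathbb E\hat f=\mathbb E_{\pi_-}[F_J(w)\phi_\beta]$, while $f=\mathbb E_{\pi_-}[F(w)\phi_\beta]$.

Variances of independent elements of $\mathcal H$ add. Also $N_j\ge T/(6(J+1)2^j)$, and maximality of $J$ gives $2^{-J}<6(J+2)/T$. Hence

$$\mathbb E\|\hat f-f\|_{\mathcal H}^2\le Z^2\sum_{j=0}^J\frac{A^22^{-j}}{N_j}+Z^2\rho^2D^22^{-J}\le\frac{12Z^2A^2(J+1)^2}T.\tag{4}$$

By Lemmas A.2 and A.3, the smoothness constant and the initial gap of $\hat M$ are both $O(1+\|\hat f\|_{\mathcal H})$. Step 4 therefore stops within $O((1+\|\hat f\|_{\mathcal H})^2T)$ iterations. At its output,

$$\|\nabla M(\hat\Phi)\|^2\le2/T+2\delta^2\sup_\Psi\|\nabla\hat f-\nabla f\|^2.$$

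Lemma A.2, (4) and $J+1\le\log_2T$ give the first claim. For a $T^{-1/2}$-minimizer of $\hat M$, we have $M(\hat\Phi)-\inf M\le T^{-1/2}+2\sup_\Psi|\hat f-f|$, which gives the second. ∎

*Proof of Theorem 2.1(b).* It suffices to build $\hat f$ from $O(T)$ calls with $\mathbb E\|\hat f-f\|_{\mathcal H}^2=O(1/T)$, and then rescale $T$.

**Bias of one run.** Let $\kappa=(1+\alpha)/2\le1$, $s=t+t_0$, and $B_t=\|\mathbb E\theta_t-\hat\theta(w)\|$. Linearize the training gradient at $\hat\theta(w)$. The remainder is $O(\|\theta_t-\hat\theta(w)\|^{1+\alpha})$, so (2) gives

$$B_{t+1}\le(1-2/s)B_t+Cs^{-1-\kappa}.$$

Since $(1-1/s)s^{-\kappa}\le(s+1)^{-\kappa}$, induction gives $B_t=O(s^{-\kappa})$.

Let $X_n(w)$ estimate $V(\theta_n)-V(\theta_0)$ using $n$ validation calls at each point. It costs $3n$ calls and has variance $O(1/n)$. Smoothness of $V$ and the bound on $B_n$ give $|\mathbb EX_n(w)-F(w)|^2=O(n^{-1-\alpha})$.

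**Pilot estimate.** All minimizers lie within $\sqrt{2G/\mu}$ of $\theta_0$, so $\|\nabla\ell_k(\hat\theta(w))\|\le2L\sqrt{2G/\mu}$. Strong convexity then makes $\hat\theta$, and hence $F$, Lipschitz in $w$.

For this proof, set $n_0=\lceil T^{1/(K+1)}\rceil$. Sample $X_{n_0}$ at each point of an $n_0^{-1/2}$-net of the simplex. This costs $O(n_0^{(K+1)/2})=O(\sqrt T)$ calls. Let $\tilde F(w)$ be the value at the nearest net point. Then $\mathbb E(\tilde F(w)-F(w))^2=O(1/n_0)$ for every $w$.

**Levels.** Put $n_j=\lceil\min\{n_{j-1}^{1+\alpha},T^{1/(1+\alpha)}\}\rceil$. Stop at the first $J$ with $n_J\ge T^{1/(1+\alpha)}$, so that $J$ is bounded in terms of $K$ and $\alpha$.

Define $Y_{-1}=\tilde F(w)$ and $Y_0=X_{n_0}(w)-\tilde F(w)$. For $j\ge1$, let $Y_j$ be $X_{n_j}(w)$ minus the average of $\lceil n_j/n_{j-1}\rceil$ independent copies of $X_{n_{j-1}}(w)$. For every $j\ge0$, the variable $Y_j$ costs $O(n_j)$ calls and has second moment $O(1/n_j)$. The variable $Y_{-1}$ needs no calls and has second moment $O(1)$.

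Form $\hat f$ as in Algorithm 1, with $N_{-1}=T$ and $N_j=\lceil T/n_j\rceil$. Given the pilot, its mean is the function $\psi\mapsto\mathbb E_\psi X_{n_J}(w)$. The squared bias is $O(n_J^{-1-\alpha})=O(1/T)$. Each of the boundedly many levels uses $O(T)$ calls and adds expected variance $O(1/T)$. ∎

### A.3 Convergence Analysis for Many Domains

*Proof of Theorem 2.3.* Use the levels of Section 2.2 with $J=\lceil\log_2T\rceil$. Draw $j\in\{0,\dots,J\}$ with probability $p_j\propto2^{-j}$, and set $Y=Y_j/p_j$. Since $2^{-j-1}\le p_j\le2^{-j}$, (3) gives $\mathbb E[Y\mid w]=F_J(w)$ and $\mathbb E[Y^2\mid w]\le2A^2(J+1)$. The expected cost is at most $3(J+1)$.

**Estimators.** The score $S=\nabla_\psi\log\pi_\psi(\beta)$ has $K$ independent centered blocks with uniformly bounded fourth moments. Hence $\mathbb E\|S\|^4\le CK^2$ and $\mathbb E\langle S,v\rangle^4\le C\|v\|^4$. Put $\mathcal I=\mathbb ESS^\top$ and $\bar f(\psi)=\mathbb E_\psi F_J$. Since $\pi_\psi$ is an exponential family with natural parameter $\psi$,

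$$\nabla\bar f=\mathbb E_\psi[YS],\qquad\nabla^2\bar f=\mathbb E_\psi[Y(SS^\top-\mathcal I)].$$

Both have norm at most $C\sup|F_J|\le C\rho D$. So $\bar M=\bar f\circ\psi+\lambda R$ has smoothness constant $L_0=C\rho D(\delta^2+B)+\lambda L_R$, and its initial gap is at most $G_0=2\rho D+\lambda R(\Phi_0)$. Likewise, $\|\nabla\bar M-\nabla M\|\le C\delta\rho D/\sqrt T$.

By Cauchy–Schwarz, there is $\Lambda\ge1$ with $\Lambda=O(K\log T)$ such that

$$\mathbb E\|YS\|^2\le\Lambda,\qquad\mathbb E\|Y(SS^\top-\mathcal I)v\|^2\le\Lambda\|v\|^2.$$

**Updates.** Let $N=\lfloor T/(9(J+1))\rfloor$ and $\psi_t=\psi(\Phi_t)$. Let $v_0$ average $N$ samples of $YS$ at $\psi_0$. For $t<N$, set

$$d_t=D\psi(\Phi_t)^\top v_t+\lambda\nabla R(\Phi_t),\qquad\Phi_{t+1}=\Phi_t-\gamma d_t,\qquad v_{t+1}=(1-\omega)(v_t+u_t)+\omega g_t.$$

Here $g_t$ is a sample of $YS$ at $\psi_{t+1}$. Independently, $u_t$ is a sample of $Y(SS^\top-\mathcal I)(\psi_{t+1}-\psi_t)$ at a uniform point of the segment $[\psi_t,\psi_{t+1}]$. Return a uniformly chosen $\Phi_t$ with $t<N$. The $3N$ samples cost at most $T$ calls in expectation.

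**Descent.** The conditional mean of $u_t$ is $\nabla\bar f(\psi_{t+1})-\nabla\bar f(\psi_t)$. Thus $x_t=\mathbb E\|v_t-\nabla\bar f(\psi_t)\|^2$ satisfies $x_0\le\Lambda/N$ and

$$x_{t+1}\le(1-\omega)x_t+\Lambda\delta^2\gamma^2\,\mathbb E\|d_t\|^2+\omega^2\Lambda.$$

For $\gamma\le1/(2L_0)$, smoothness gives

$$\mathbb E\bar M(\Phi_{t+1})\le\mathbb E\bar M(\Phi_t)-\tfrac\gamma2\mathbb E\|\nabla\bar M(\Phi_t)\|^2-\tfrac\gamma4\mathbb E\|d_t\|^2+\tfrac{\gamma\delta^2}2x_t.$$

Sum both inequalities over $t$ and take $\omega=2\Lambda\delta^4\gamma^2$. The terms in $d_t$ cancel, leaving

$$\frac1N\sum_{t<N}\mathbb E\|\nabla\bar M(\Phi_t)\|^2\le\frac{2G_0}{\gamma N}+\frac{\delta^2\Lambda}{N^2\omega}+\delta^2\Lambda\omega.$$

Choose $\gamma=(\Lambda^2N)^{-1/3}/(2\max\{L_0,\delta^2\})$, which ensures $\omega\le1/2$. The right side is then $O((\Lambda/N)^{2/3}+(\Lambda/N)^{4/3})$. Finally, $\Lambda/N=O(K\log^2T/T)=O(1)$, and passing from $\bar M$ to $M$ adds $O(1/T)$. ∎

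### A.4 Convergence Analysis for Finite Horizons

*Proof of Theorem 2.4.* (a) Put $C_1=\sqrt K\delta\rho^2$. Each quotient in (1) is at most $\rho^2$ in absolute value, so $\|e_t\|\le C_1$. The chain rule gives $\|\nabla M_t-\lambda\nabla R\|\le\eta C_1$. By smoothness of $R$,

$$\lambda R(\Phi_{t+1})\le\lambda R(\Phi_t)-\tfrac\gamma2\|\lambda\nabla R(\Phi_t)\|^2+\tfrac\gamma2\eta^2C_1^2.$$

Sum over $t$, and use $R\ge0$ and $\|\nabla M_t\|^2\le2\|\lambda\nabla R\|^2+2\eta^2C_1^2$. Only the bound on $\|e_t\|$ was used. So the same rate holds for $e_t=0$, and in expectation for any minibatch version of (1) with bounded second moment.

(b) Run Algorithm 1 with a single level, made of $\lfloor T/(3n)\rfloor$ samples of $X_n$ for this training procedure. The estimate is unbiased, and

$$\mathbb E[X_n^2\mid w]\le\rho^2\eta^2n^2(\rho^2+\sigma^2)+2\sigma^2/n.$$

Hence $\mathbb E\|\hat f-f\|_{\mathcal H}^2=O((1+\eta^2n^3)/T)$. Conclude as in Appendix A.2. ∎

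## B. Detailed Proofs of the Lower Bounds

Put $g_0=0$, $g_1(x)=x$ and $g_2(x)=x^2$. With $m_0=0$, we have $m_i(\psi)=\mathbb E_\psi g_i(w_1)$ for $i=0,1,2$.

### B.1 Preliminary Lemmas

**Lemma B.1 (Responsive networks).** *For every $K\ge2$ and $\Psi$, some responsive network satisfies Assumption 1.*

*Proof.* With $\Sigma=\sum_k\beta_k$ and $v=\beta_1/\Sigma$,

$$m_1=\mathbb Ev,\qquad m_2=\mathbb E\Big[v^2+\frac{v(1-v)}{1+\Sigma}\Big].$$

We have $\partial_{b_1}m_1=-\mathbb E[v(1-v)]/b_1<0$. Multiplying all rates by $t$ preserves $v$ and divides $\Sigma$ by $t$. In this second direction, $m_1$ has derivative zero and $m_2$ has positive derivative.

So $(m_1,m_2)$, restricted to the plane through the center of $\Psi$ spanned by these two directions, has an invertible Jacobian near the center. Let $\psi(\Phi)$, for $\Phi\in\mathbb R$, traverse a small circle around the center in this plane at constant speed. Compactness gives $c_0>0$. ∎

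**Lemma B.2 (Reduction to testing).** *Let $\Delta>0$ and $G_i=\lambda\nabla R+\Delta\nabla(m_i\circ\psi)$. Suppose three distributions $\mathbb P_0,\mathbb P_1,\mathbb P_2$ over instances satisfy the following.*

1. *The law of the algorithm's output under each $\mathbb P_i$ is within total variation $1/10$ of its law under $\mathbb P_0$.*
2. *With $\mathbb P_i$-probability at least $29/30$, $\sup_\Phi\|\nabla M-G_i\|\le c_0\Delta/4$.*

*Then $\mathbb E\|\nabla M(\hat\Phi)\|^2\ge c_0^2\Delta^2/80$ on some instance.*

*Proof.* At every $\Phi$, we have $\max_i\|G_i-G_0\|\ge c_0\Delta$, so $\max_i\|G_i\|\ge c_0\Delta/2$. Hence, for some $i$, the event $\|G_i(\hat\Phi)\|\ge c_0\Delta/2$ has $\mathbb P_0$-probability at least $1/3$. It follows that $\|\nabla M(\hat\Phi)\|\ge c_0\Delta/4$ with $\mathbb P_i$-probability at least $\frac13-\frac1{10}-\frac1{30}=\frac15$. ∎

### B.2 Necessity of Both Logarithms

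*Proof of Theorem 2.2(a).* We encode the trained model in sequences of hidden signs, with one sign per scale.

**Step 1: A nested potential.** Fix a smooth $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Let $r\le1/4$ be a small absolute constant, and put $h_j=r^{j-1}$. For $\xi\in\{\pm1\}^J$, define

$$z_0=0,\qquad z_j=z_{j-1}+r^j\xi_j,\qquad I_j=(z_{j-1}-h_j,\ z_{j-1}+h_j)\qquad(1\le j\le J),$$

and set $I_{J+1}=\emptyset$. For $j<J$, the interval $I_{j+1}$ lies in the middle half of $I_j$. The two versions of $I_{j+1}$ given by $\xi_j=\pm1$ are disjoint. Define

$$P_\xi(z)=\frac{z^2}2+\frac12\sum_{j=1}^J\chi\Big(\frac{z-z_{j-1}}{h_j}\Big)\big[(z-z_j)^2-(z-z_{j-1})^2\big].$$

On $I_j\setminus I_{j+1}$, the first $j-1$ cutoffs equal one and those after the $j$-th vanish. There, with $v=(z-z_{j-1})/h_j$, the sum telescopes to

$$P_\xi(z)=\tfrac12(z-z_{j-1})^2+h_j^2\,\chi(v)\big(\tfrac12r^2-r\xi_jv\big).\tag{5}$$

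Thus $|P_\xi''-1|\le Cr\le\frac12$ everywhere, with $C$ independent of $J$. Near $z_J$, we have $P_\xi=(z-z_J)^2/2$. So $P_\xi$ is nonnegative and vanishes only at $z_J$. Since $z_J\in I_j$,

$$|P_\xi'|\le3h_j\quad\text{and}\quad P_\xi\le3h_j^2\quad\text{on }I_j.\tag{6}$$

**Step 2: The losses.** For $x\in(0,1)$, let $\kappa(x)\in\mathcal H$ be the function mapping $\psi$ to the density of $w_1$ at $x$. It is the $\pi_-$-average of $\phi_\beta$ times a Beta density. Hence the measure $\nu(dx)=\|\kappa(x)\|_{\mathcal H}\,dx$ has mass at most $Z$.

Split $[0,1]$ into cells $e=[x_e,x_e+h]$, where $h=1/\lceil T^{2/5}\rceil$. Call $e$ *active* if $\nu(e)\le\sqrt h$. The inactive cells have total length at most $Z\sqrt h$. Each active cell receives its own sign sequence $\xi^e$.

On an active cell, put $u=(x-x_e)/h$ and $s(x)=hu(1-u)$. Put $s=0$ elsewhere on $\mathbb R$. Define

$$U(x,y)=\begin{cases}s(x)^2P_{\xi^e}\big(y/s(x)\big),&x\in e,\ s(x)>0,\\ y^2/2,&s(x)=0.\end{cases}$$

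For $\theta=(x,y)$ and $\theta_0=0$, take

$$\ell_k(\theta)=\tfrac12(x-\mathbf 1\{k=1\})^2+U(x,y),\qquad V(\theta)=y.$$

We check the assumptions. The function $Q(z)=P_{\xi^e}(z)-z^2/2$ is supported in $(-1,1)$, and $Q,Q',Q''$ are $O(r)$. With $z=y/s$, the three second derivatives of $U-y^2/2=s^2Q(z)$ are

$$ss''(2Q-zQ')+s'^2(2Q-2zQ'+z^2Q''),\qquad s'(Q'-zQ''),\qquad Q''.$$

All are $O(r)$, because $|s'|\le1$ and $|ss''|\le\frac12$. The function $U$ is smooth except at the finitely many points $(x,0)$ with $x$ a cell endpoint. It is $C^1$ there, since $s^2Q=O(s^2)$ and its gradient is $O(s)$. For small $r$, each $\ell_k$ is therefore $\frac12$-strongly convex with a $2$-Lipschitz gradient.

Up to a constant, $\mathcal L_{\rm tr}(\theta,w)=\frac12(x-w_1)^2+U(x,y)$. The initial gap is at most $\frac12$. Since $\min_yU(x,y)=0$ for every $x$,

$$F(w)=s(w_1)\,z_J(\xi^e)\quad\text{for $w_1$ in an active cell }e,\tag{7}$$

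and $F=0$ otherwise.

**Step 3: The oracle.** The function $V$ and the quadratic part of the loss are returned exactly. It remains to return $W=(U,\nabla U)$. If $|y|\ge s(x)$, then $W$ does not depend on the signs, and it is returned exactly.

Otherwise, let $j$ be the index with $z=y/s(x)\in I_j\setminus I_{j+1}$. We have $U=s^2P$, $U_y=sP'$ and $U_x=ss'(2P-zP')$. So (6) gives $\|W\|\le10sh_j\le3hh_j$. Put

$$p_j=(3hh_j/\sigma)^2,$$

which is at most $1$ for large $T$. The oracle draws $\zeta$ uniformly from $[0,1]$ and returns $W\mathbf 1\{\zeta\le p_j\}/p_j$. This estimate is unbiased and has variance at most $\sigma^2$.

Let $J$ be the largest index with $Tp_J\ge1$. Since $Th^2\asymp T^{1/5}$, we have $J\asymp\log T$. Under $\mathbb P_i$, draw all signs independently, with

$$\mathbb E_i\,\xi_j^e=\tau_j\,g_i(x_e),\qquad\tau_j=\frac1{10\sqrt{Tp_j}}\le\frac1{10}.$$

**Step 4: Information per call.** A call with $|y|<s(x)$ can be simulated by reading signs only when they are needed. Draw $\zeta$, and for $j=1,2,\dots$ do the following.

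- If $\zeta>p_j$, return zero.
- Otherwise read $\xi_j^e$. If $z\notin I_{j+1}$, return $W/p_j$. If $z\in I_{j+1}$, continue.

The first rule is correct because $p_j$ decreases in $j$. The second can be carried out because, by (5), $W$ then depends only on $\xi_1^e,\dots,\xi_j^e$.

In each cell, the signs read so far form a prefix. Condition on the algorithm's seed and on everything read or drawn in earlier calls. This fixes the query, and under $\mathbb P_0$ the unread signs remain independent and uniform.

Suppose the prefix in the queried cell has length $l$. A new sign $\xi_j^e$, with $j>l$, is read only if $\zeta\le p_j$ and $z\in I_j$. By the disjointness in Step 1, at most one choice of $\xi_{l+1}^e,\dots,\xi_{j-1}^e$ puts $z$ in $I_j$. So this sign is read with probability at most $p_j2^{-(j-l-1)}$.

The KL divergence from a uniform sign to a sign with mean $\tau$ is $-\frac12\log(1-\tau^2)\le\tau^2$ for $|\tau|\le\frac1{10}$. Apply the chain rule to the sequence of newly read signs. One call contributes at most

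$$\sum_{j>l}p_j\,2^{-(j-l-1)}\,\tau_j^2\le\frac2{100T}$$

to the divergence from $\mathbb P_0$ to $\mathbb P_i$. This bound does not grow with $J$. After $T$ calls, the divergence is at most $1/50$. The output is a function of the seed, the variables $\zeta$, and the signs read. Pinsker's inequality therefore gives condition 1 of Lemma B.2.

**Step 5: The biases add.** Every scale contributes equally to the mean of $z_J$, since $r^j\tau_j=r\sigma/(30h\sqrt T)$. Put

$$\Delta=\frac{r\sigma J}{180\sqrt T}.$$

By (7), $\mathbb E_iF(w)=\Delta\,\tilde g_i(w_1)$, where $\tilde g_i=6u(1-u)g_i(x_e)$ on active cells and $\tilde g_i=0$ elsewhere. Thus $\mathbb E_if=\Delta\int\tilde g_i\kappa$.

We claim that $\int\tilde g_i\kappa\to\int g_i\kappa=m_i$ in $\mathcal H$ as $T\to\infty$. With a continuous function $[0,1]\to\mathcal H$ in place of $\kappa$, this follows from uniform continuity, from $\int_0^16u(1-u)\,du=1$, and from the vanishing length of the inactive cells. Continuous functions are dense in $L^1([0,1];\mathcal H)$ and $|\tilde g_i|\le\frac32$, so the claim follows.

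Next, $f=\sum_ez_J(\xi^e)\int_es\kappa$ is a sum of independent terms, with $|z_J|\le1$. Therefore

$$\mathbb E_i\|f-\mathbb E_if\|_{\mathcal H}^2\le\sum_{e\text{ active}}h^2\nu(e)^2\le Zh^{5/2}\le Z/T=o(\Delta^2).$$

So $\|f-\Delta m_i\|_{\mathcal H}/\Delta\to0$ in $\mathbb P_i$-probability. Lemma A.2 and $\|D\psi\|\le\delta$ give condition 2 for large $T$. Lemma B.2 now yields the lower bound $c_0^2\Delta^2/80\asymp\sigma^2\log^2T/T$. ∎

### B.3 The Remaining Lower Bounds

*Proof of Theorem 2.2(b).* Take $d=1$ and $\ell_k(x)=\frac12(x-\mathbf 1\{k=1\})^2$, so that $\hat\theta(w)=w_1$. Extend each $g_i$ from $[0,1]$ to a smooth compactly supported function. Instance $i$ has $V=\Delta g_i$, and its validation calls add $\mathcal N(0,\sigma^2I_2/2)$ noise. Then $\nabla M=G_i$, and the transcripts have KL divergence $O(T\Delta^2/\sigma^2)$. Apply Lemma B.2 with $\Delta$ a small multiple of $\sigma/\sqrt T$. ∎

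*Proof of Theorem 2.2(c).* Put $\tilde x=2\tanh x$, $\tilde y=2\tanh y$ and $(y_0,y_1,y_2)=(0,1,-1)$. For $t\in(0,1]$, instance $i$ has

$$\ell_k=t\big[(\tilde x-\mathbf 1\{k=1\})^2+(\tilde y-y_i)^2\big],\qquad V=18+\tfrac12\tilde y(\tilde y+1)\tilde x+\tfrac12\tilde y(\tilde y-1)\tilde x^2.$$

These functions are nonnegative, and they and their first three derivatives are bounded uniformly in $t$. The unique minimizer has $\tilde x=w_1$ and $\tilde y=y_i$. Hence $F=18+g_i(w_1)$, and $\nabla M=G_i$ with $\Delta=1$.

Let training calls add $\mathcal N(0,\sigma^2I_3/3)$ noise. The validation loss is the same in all three instances, so the transcripts have KL divergence $O(Tt^2/\sigma^2)$. Take $t$ to be a small multiple of $\sigma/\sqrt T$ and apply Lemma B.2. ∎
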